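# The Value of Independence in Distribution-Free Bundle Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A seller posts one price for a bundle of products. Valuations are independent and nonnegative, and only their means and variances are known. Chen, Hu, and Perakis (2022) obtain a profit guarantee by applying the one-sided Chebyshev inequality to the total valuation. We ask how far independence allows this guarantee to be improved. ***Academic/practical relevance:*** Their bound uses only the absence of correlation. A sharper formula that has since been proposed is not valid in general. ***Methodology:*** We prove that a positively weighted sum of independent Poisson variables falls at least $k$ standard deviations below its mean with probability at most $e^{-k^2}$, for $0\le k\le\sqrt2$. This bound is attained. ***Results:*** When the products share a variance-to-mean ratio, the guarantee can be improved by a factor of at most $\max_{x>0}(1-e^{-x})(1+1/x)=1.2984\ldots$, and this constant is best possible. For such products we also find the asymptotically optimal price of a large bundle whose expected margin is at most $3.67$ standard deviations. ***Managerial implications:*** For large bundles of such products with margins up to $3.5$ standard deviations, the Chebyshev price asymptotically secures at least 98% of the maximin profit, although its stated guarantee can be much lower.

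**Keywords:** pricing • robust optimization • bundling • independence • tail inequalities

## 1. Introduction

Chen et al. (2022) solve the maximin pricing problem for one product whose valuation has a known mean and variance. They price a bundle of independent products by treating the total valuation as a single variable, and they point out in their Section 4.1.1 that the resulting guarantee need not be tight. Their comparison of bundling with separate sales and their clustering algorithms both rest on this guarantee.

We determine how loose it can be. Suppose the price lies $k$ standard deviations below the mean. Chebyshev's inequality allows the customer to decline with probability $1/(1+k^2)$. With independent valuations and a common variance-to-mean ratio, nature can always achieve at least $e^{-k^2}$. It places the total just below the price unless some product has an unusually high valuation. Comparing the two expressions limits the possible improvement to a factor of $1.2984\ldots$

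The difficulty is to show that this limit is reached. The critical price has $k\approx1.339$, and we must prove that in a large bundle nature has no better strategy there. That statement is false if valuations can be negative. It is also false for nonnegative valuations at $k\approx1.82$. We prove it for all $k\le\sqrt2$.

### 1.1. Contributions

First, we find the sharp factor by which the pure bundle guarantee of Chen et al. (2022) can be improved for products with a common variance-to-mean ratio (Theorem 1). For arbitrary products, the same factor applies to a weighted version of their guarantee. Second, we prove a sharp Poisson tail inequality and derive the worst-case demand of a large bundle for $k\le\sqrt2$ (Theorems 2 and 3). Third, we solve the corresponding pricing problem and evaluate the Chebyshev price against it (Theorem 4). Finally, we find the exact worst-case demand of a finite bundle whose valuations are sufficiently dispersed (Proposition 1). All proofs are in the appendix.

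## 2. Literature Review

Maximin pricing with a known mean and variance goes back to Azar and Micali (2013), and Carrasco et al. (2018) treat general mechanisms under moment conditions. For independent products, Chen et al. (2022) and Giannakopoulos et al. (2019) apply single-product bounds to the total valuation. Che and Zhong (2021) find robustly optimal mechanisms when correlations are unknown. Van Eck et al. (2025) keep independence but replace the variance by the mean absolute deviation, and they determine the limiting revenue per product.

The closest work is Li and Prokhorov (2024), who also aim to improve the aggregated bound by using independence. They propose the product of two-point distributions as the worst case and apply it to bundle pricing. Up to nonnegativity constraints, the formula $Q$ below is theirs. Proposition 1 of their preprint asserts the formula for identically distributed valuations at every price below the mean. Its argument evaluates an exponential bound only at the two-point distribution, and the assertion is false in general (Example 1). We prove the formula in two regimes.

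Our work is also related to tail bounds for independent sums. Bentkus (2004) and Pinelis (2016) derive such bounds from sharp comparisons of generalized moments. This approach replaces the indicator of the tail by a convex function, which loses too much for our purpose. At $k\approx1.339$, the best convex majorant gives about $0.22$ even for a normal variable, whereas we need $0.166$. Fu et al. (2026) and Ling (2026) give sharp upper-tail bounds when only means are known. We use an inequality of Dance (2012), and our main proof uses the Poisson identity behind the method of Chen (1975).

## 3. The Model

The valuations $V_1,\dots,V_n$ are independent and nonnegative, with means $\mu_i>0$ and variances $\sigma_i^2>0$. They need not be identically distributed. Write $\mu_b=\sum_i\mu_i$ and $\sigma_b^2=\sum_i\sigma_i^2$. The bundle costs $c_b\in[0,\mu_b)$, and its standardized margin is $\tau=(\mu_b-c_b)/\sigma_b$. The worst-case demand and the maximin profit are

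$$D(p)=\inf \mathsf P\Big(\sum_iV_i\ge p\Big),\qquad \Pi^*=\sup_{p\ge c_b}\,(p-c_b)D(p),$$

where the infimum is over all such valuations.

Chen et al. (2022) propose the price $p^*=\mu_b-k^*\sigma_b$, where $(k^*)^3+3k^*=2\tau$. They show that it guarantees

$$L=\sigma_b\max_{0\le k\le\tau}\,(\tau-k)\frac{k^2}{1+k^2},$$

and the maximum is attained at $k^*$.

Without a restriction on the products, $\Pi^*/L$ is unbounded for a simple reason. Adding a costless product with unit mean and enormous variance drives $L$ to zero but cannot reduce $\Pi^*$. The following assumption, imposed only where stated, excludes this.

**Assumption (D) (Equal Dispersion).** $\sigma_1^2/\mu_1=\dots=\sigma_n^2/\mu_n$.

It holds for products with a common mean and variance, as in Proposition 5 of Chen et al. (2022).

Under Assumption (D), $L$ is the exact maximin profit if the valuations are only known to be uncorrelated. To see this, take any $T\ge0$ with mean $\mu_b$ and variance $\sigma_b^2$. Independently of $T$, with probability $\mu_b^2/(\mu_b^2+\sigma_b^2)$, divide $T$ among the products in proportion to their means. Otherwise, give all of $T$ to one product, choosing $i$ with probability $\mu_i/\mu_b$. The resulting valuations are uncorrelated, have the required moments, and sum to $T$. Thus $\Pi^*/L$ measures the value of independence.

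### 3.1. Bounds on Demand

For $p\ge0$, let $B(p)=\{b:0\le b_i\le\mu_i,\ \sum_ib_i\le p\}$, and define

$$Q(p)=\max_{b\in B(p)}\prod_i\frac{\sigma_i^2}{\sigma_i^2+(\mu_i-b_i)^2},\qquad \Lambda(p)=\min_{b\in B(p)}\sum_i\frac{(\mu_i-b_i)^2}{\sigma_i^2}.$$

**Lemma 1 (Demand Bounds).** *For every $p>0$,*

$$\frac{\Lambda(p)}{1+\Lambda(p)}\le D(p)\le1-Q(p)\le1-e^{-\Lambda(p)}.$$

*If $p=\mu_b-k\sigma_b\in[0,\mu_b]$, then $\Lambda(p)\ge k^2$, with equality under Assumption (D).*

The lower bound is Chebyshev's inequality for a weighted total. It gives the guarantee

$$\tilde L=\sup_{p\ge c_b}\,(p-c_b)\frac{\Lambda(p)}{1+\Lambda(p)}\ \ge L.$$

### 3.2. The Sharp Improvement Factor

Let $x_0\approx1.7933$ be the positive root of $e^x=1+x+x^2$, and set

$$R=\max_{x>0}\,(1-e^{-x})\Big(1+\frac1x\Big)=\frac{(1+x_0)^2}{1+x_0+x_0^2}=1.2984\ldots$$

Also set $k_0=\sqrt{x_0}\approx1.339$ and $\tau_0=(k_0^3+3k_0)/2\approx3.209$.

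**Theorem 1 (Value of Independence).**

(a) *(Upper bound) Every instance satisfies $\tilde L\le\Pi^*\le R\tilde L$. Under Assumption (D), $\tilde L=L$, so $L\le\Pi^*\le RL$.*

(b) *(Tightness) Fix $\mu,\sigma>0$, and let each of $n$ products have mean $\mu$, variance $\sigma^2$, and cost $\mu-\tau_0\sigma/\sqrt n$. Then $\Pi^*/L\to R$ as $n\to\infty$. The same limit holds for costless products with variance $\sigma^2$ and mean $\tau_0\sigma/\sqrt n$.*

Under Assumption (D), no tail inequality and no choice of bundle price can raise the guarantee by 30%, however many products there are. An increase of 29.8% is possible. The upper bound extends to the clustered bundling of Chen et al. (2022), because both the worst-case profit and their guarantee are sums over clusters. Part (b) follows from the results of the next section.

## 4. Large Bundles

Call a sequence of instances a *large-bundle sequence* if $\max_i(\mu_i+\sigma_i)/\sigma_b\to0$. Both sequences in Theorem 1(b) qualify. The central limit theorem does not describe the worst case, because nature may choose different distributions for each bundle size. The possible limits include sums of upward Poisson jumps of different sizes.

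### 4.1. A Sharp Tail Inequality

**Theorem 2 (Poisson Lower Tail).** *Let $X=\sum_{j=1}^d y_jN_j$, where the $y_j$ are positive and the $N_j$ are independent Poisson variables with positive means. For $0\le k\le\sqrt2$,*

$$\mathsf P\big(X\le\mathsf EX-k\sqrt{\operatorname{Var}X}\big)\le e^{-k^2}.$$

*For $k>0$, equality holds when $X$ is Poisson with mean $k^2$.*

The weights must be positive. If $X=-N$, where $N$ is Poisson with mean $1/4$, then $X$ lies at least $1.5$ standard deviations below its mean with probability $1-e^{-1/4}>0.22$. This exceeds $e^{-k_0^2}\approx0.166$, although $k_0<1.5$.

The proof first truncates the jumps. It then removes them gradually, at rates proportional to their sizes, until the mean reaches the threshold. Along this path, the tail probability and the expected shortfall satisfy differential inequalities that are tight in the extremal case.

**Theorem 3 (Worst-Case Demand).** *Along a large-bundle sequence, let $p_n=\mu_b-k_n\sigma_b$, where $k_n\ge0$ and $k_n\to k\in[0,\sqrt2]$. Then $\liminf D(p_n)\ge1-e^{-k^2}$. If Assumption (D) holds and $p_n>0$, then $D(p_n)\to1-e^{-k^2}$.*

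At $k=k_0$, the guaranteed purchase probability rises from Chebyshev's 64.2% to 83.4% in the limit.

### 4.2. The Robust Bundle Price

**Theorem 4 (Robust Price and Performance).** *Consider a large-bundle sequence satisfying Assumption (D), with $\tau\to\tau_\infty$ and $0<\tau_\infty\le(e^2+3)/(2\sqrt2)\approx3.673$. Let $\hat k$ be the unique positive solution of*

$$k+\frac{e^{k^2}-1}{2k}=\tau_\infty.$$

(a) *We have $\Pi^*/\sigma_b\to(\tau_\infty-\hat k)(1-e^{-\hat k^2})$, and the price $\mu_b-\hat k\sigma_b$ attains this limit.*

(b) *The difference $\hat k-\lim k^*$ is positive if $\tau_\infty<\tau_0$, zero if $\tau_\infty=\tau_0$, and negative if $\tau_\infty>\tau_0$.*

(c) *If $\tau_\infty\le5/\sqrt2\approx3.536$, then $\lim\,(p^*-c_b)D(p^*)/\Pi^*\ge0.98$.*

In this range, independence calls for a lower price when the margin is below $\tau_0$ and a higher price when it is above. At $\tau_0$, where the guarantee of Chen et al. (2022) is most conservative, their price is asymptotically optimal. The gain there comes entirely from evaluating the same price correctly.

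## 5. Finite Bundles

When valuations are sufficiently dispersed, the upper bound $1-Q(p)$ is exact without taking a limit.

**Proposition 1 (Dispersed Valuations).** *If $\sum_i\mu_i^2/\sigma_i^2\le2$, then $D(p)=1-Q(p)$ for all $p>0$. If, in addition, $n\ge2$ and the products have a common mean and variance, then*

$$\Pi^*=\sigma_b\max_{0\le k\le\tau}\,(\tau-k)\big[1-(1+k^2/n)^{-n}\big].$$

For two costless products with unit means and variances, this gives $\Pi^*\approx0.370$, compared with $L\approx0.339$. The next example shows that Proposition 1 and Theorems 2 and 3 each need a restriction of the kind imposed.

**Example 1 (Failure of the Product Formula).** Let the $V_i$ be Bernoulli with mean $m/n$, where $m=5.1$. For $1<p<2$, as $n\to\infty$,

$$\mathsf P\Big(\sum_iV_i<p\Big)\to(1+m)e^{-m},\qquad Q(p)=(1+k_n^2/n)^{-n}\to e^{-(m-p)^2/m},$$

where $k_n=(\mu_b-p)/\sigma_b$. Because $\log6.1>1.808>2-1/5.1$, we have $(1+m)e^{-m}>e^{-(m-1)^2/m}$. The first limit therefore exceeds the second when $p$ is close to $1$.

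Here $(m-1)^2/m<3.3$ and $\sum_i\mu_i^2/\sigma_i^2\to5.1$. So the range $k^2\le2$ cannot be extended to $k^2\le3.3$, and the constant $2$ in Proposition 1 cannot be replaced by $5.2$.

## 6. Concluding Remarks

For products with a common variance-to-mean ratio, independence improves the distribution-free bundle guarantee by a factor of at most $1.2984\ldots$, and no smaller constant is valid. Our results concern a deterministic price for each bundle and do not cover general mixed bundling menus. We have not determined the worst-case demand for $k>\sqrt2$, or a convergence rate in Theorem 3. The largest interval $[0,K]$ on which Theorem 2 holds has $2\le K^2<3.3$.

## Appendix. Proofs

### Proof of Lemma 1

Take $b\in B(p)$ and $\theta\in(0,1)$, and put $a_i=\mu_i-\theta b_i>0$. Let $V_i$ equal $\theta b_i$ with probability $\sigma_i^2/(\sigma_i^2+a_i^2)$ and $\mu_i+\sigma_i^2/a_i$ otherwise. These variables have the required moments. If all take their low values, their sum is below $p$. Letting $\theta\uparrow1$ gives $D(p)\le1-Q(p)$. The inequality $1/(1+x)\ge e^{-x}$ gives $Q(p)\ge e^{-\Lambda(p)}$.

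The lower bound is trivial for $p\ge\mu_b$, since then $\Lambda(p)=0$. Otherwise, choose $t>0$ so that the numbers $a_i=\min(\mu_i,t\sigma_i^2)$ sum to $\mu_b-p$. Set

$$w_i=\frac{a_i}{t\sigma_i^2}\le1,\qquad A=\sum_i\frac{a_i^2}{\sigma_i^2}\ge\Lambda(p).$$

If $w_i<1$, then $a_i=\mu_i$. Hence $\sum_iw_i(\mu_i-a_i)=p$. The variable $W=\sum_iw_iV_i\le\sum_iV_i$ therefore has mean $p+A/t$ and variance $A/t^2$. The one-sided Chebyshev inequality gives $\mathsf P(W\ge p)\ge A/(1+A)$, which proves the lower bound.

Finally, $\Lambda(p)\ge(\mu_b-p)^2/\sigma_b^2$ for $p\le\mu_b$ by the Cauchy–Schwarz inequality. Under Assumption (D), $b_i=p\mu_i/\mu_b$ attains equality. ∎

### Proof of Theorem 2

We first treat a normalized case. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Lemma 2.** *If $X$ is as in Theorem 2, all $y_j\le1$, and $\operatorname{Var}X=2$, then $\mathsf P(X\le\mathsf EX-2)\le e^{-2}$.*

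*Proof.* Let $\nu_j=\mathsf EN_j$, so that $\sum_j\nu_jy_j^2=2$. Put

$$S=\sum_j\nu_jy_j-2-X.$$

For $s\in[0,1]$, let $\mathsf P_s$ make the $N_j$ independent Poisson variables with means $(1-sy_j)\nu_j$. Then $\mathsf P_0$ is the original law and $\mathsf E_sS=-2(1-s)$. Independently of the $N_j$, choose an index $J$ with $\mathsf P_s(J=j)=\nu_jy_j^2/2$, and let $Y=y_J\in(0,1]$. For a function $g$, write

$$\Delta g=\frac{g(S)-g(S-Y)}{Y}.$$

A Poisson variable $N$ with mean $\nu$ satisfies $\mathsf E[(N-\nu)f(N)]=\nu\,\mathsf E[f(N+1)-f(N)]$. Applying this to each $N_j$ gives, for $g$ of polynomial growth,

$$\mathsf E_s\big[(S+2(1-s))\,g(S)\big]=2\,\mathsf E_s\big[(1-sY)\Delta g\big].\tag{1}$$

If $g$ vanishes on $(-\infty,0)$, then $\mathsf E_sg(S)$ is a finite sum and is smooth in $s$. The formula $\frac{d}{d\nu}\mathsf Ef(N)=\mathsf E[f(N+1)-f(N)]$, followed by (1), gives

$$\frac{d}{ds}\mathsf E_sg(S)=2\,\mathsf E_s\Delta g=\mathsf E_s[(S+2)g(S)]-2s\,\mathsf E_sg(S-Y).\tag{2}$$

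Let $P(s)=\mathsf P_s(S\ge0)$, $M(s)=\mathsf E_sS_+$, and $A(s)=e^{2(1-s)}M(s)$. We must show that $e^2P(0)\le1$.

*Step 1: The tail probability.* Apply the last expression in (2) to $g(x)=\mathbf 1\{x\ge0\}$ and the middle expression to $g(x)=x_+$. This gives

$$P'=2P+M-2s\,\mathsf P_s(S\ge Y),\qquad M'=2\,\mathsf E_s\frac{\min(S_+,Y)}{Y}\ge2\,\mathsf P_s(S\ge Y).$$

Thus $P'+sM'\ge2P+M$, and so

$$\frac{d}{ds}\Big[e^{2(1-s)}(P+sM)\Big]\ge2(1-s)A(s).$$

Integrating over $[0,1]$,

$$e^2P(0)\le P(1)+M(1)-2\int_0^1(1-s)A(s)\,ds.\tag{3}$$

*Step 2: The integral.* Equation (2) with $g(x)=x_+$ and equation (1) with $g(x)=x_+^2$ give

$$M'-2M=\mathsf E_s\big[S_+^2-2s(S-Y)_+\big],$$

$$0=\mathsf E_s\Big[2(1-sY)\frac{S_+^2-(S-Y)_+^2}{Y}-S_+^3-2(1-s)S_+^2\Big].$$

Add one quarter of the second identity to the first. Both integrands vanish when $S\le0$, so

$$M'-2M=\mathsf E_s\big[S\,\psi_s(S,Y);\,S>0\big],$$

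where, for $x>0$ and $0<y\le1$,

$$\psi_s(x,y)=x-\frac{x^2}{4}-\frac{(1-s)x}{2}-2s\Big(1-\frac yx\Big)_++\frac{(1-sy)\,h}{2},\qquad h=\begin{cases}x/y,&x\le y,\\ 2-y/x,&x>y.\end{cases}$$

Since $h\le2$, we have $\psi_0\le x/2-x^2/4+1\le5/4$.

We claim that $\psi_1\le3/4$. If $x\le y$, then $(1-y)h\le1-x$, so $\psi_1\le3/4-(1-x)^2/4$. If $x>y$, then $\psi_1$ is a convex quadratic in $y$. It therefore suffices to check the endpoints of $[0,\min(x,1)]$:

- At $y=0$, the quadratic equals $-(1-x/2)^2$.
- At $y=x\le1$, it equals $3/4-(1-x)^2/4$.
- At $y=1\le x$, it equals $3/4-(x-1)(x^2-3x+8)/(4x)$.

Each value is at most $3/4$, which proves the claim.

Because $\psi_s$ is affine in $s$, it follows that $\psi_s\le5/4-s/2$. Hence $A'\le(5/4-s/2)A$. With $u=1-s$, Grönwall's inequality gives

$$A(s)\ge e^{-3u/4-u^2/4}A(1)\ge e^{-u}M(1).$$

Therefore

$$2\int_0^1(1-s)A(s)\,ds\ge2M(1)\int_0^1ue^{-u}\,du=\Big(2-\frac4e\Big)M(1)\ge\frac{M(1)}2.\tag{4}$$

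*Step 3: The endpoint.* Let $r=\mathsf P_1(S<0)=1-P(1)$. Since $\mathsf E_1S=0$, we have $M(1)=\mathsf E_1S_-$. Equation (1) at $s=1$ with $g(x)=\mathbf 1\{x\ge0\}$ gives

$$M(1)=2\,\mathsf E_1\Big[\frac{1-Y}{Y};\,0\le S<Y\Big].$$

For $g(x)=\min(x,0)$, we have $0\le\Delta g\le\mathbf 1\{S<Y\}$. Equation (1) and $Y\le1$ then give

$$\mathsf E_1S_-^2\le2r+2\,\mathsf E_1[1-Y;\,0\le S<Y]\le2r+M(1).$$

By the Cauchy–Schwarz inequality, $M(1)^2\le r\,\mathsf E_1S_-^2\le2r^2+rM(1)$. Hence $M(1)\le2r$. Together with (3) and (4), this yields

$$e^2P(0)\le1-r+\frac{M(1)}2\le1.\qquad∎$$

*Reduction to Lemma 2.* Now let $X$ be arbitrary, with $\nu_j=\mathsf EN_j$, and put $\theta=\mathsf EX-k\sqrt{\operatorname{Var}X}$. We may assume $k>0$ and $\theta\ge0$.

The function $z\mapsto\sum_j\nu_jy_j(1-y_j/z)_+$ is continuous on $(0,\infty)$. It vanishes for small $z$ and tends to $\mathsf EX>\theta$ as $z\to\infty$. Choose $z$ at which it equals $\theta$, and set

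$$y_j'=\min(y_j/z,1),\qquad X'=\sum_jy_j'N_j,\qquad\lambda=\operatorname{Var}X'.$$

By the choice of $z$ and the Cauchy–Schwarz inequality,

$$k\sqrt{\operatorname{Var}X}=\mathsf EX-\theta=\sum_j\nu_jy_jy_j'\le\sqrt{\lambda\operatorname{Var}X}.$$

Thus $\lambda\ge k^2$. Moreover, $X'\le X/z$ and $\mathsf EX'-\lambda=\sum_j\nu_jy_j'(1-y_j')=\theta/z$. Hence

$$\mathsf P(X\le\theta)\le\mathsf P(X'\le\mathsf EX'-\lambda)=:\alpha.$$

If $\lambda\ge2$, apply Lemma 2 to $\sqrt{2/\lambda}\,X'$. Since $\sqrt{2\lambda}\ge2$, this gives $\alpha\le e^{-2}\le e^{-k^2}$.

If $\lambda<2$, apply Lemma 2 to $X'+N$, where $N$ is an independent Poisson variable with mean $2-\lambda$. The threshold in the lemma is then $\mathsf EX'-\lambda$. Restricting to $N=0$ gives $e^{-(2-\lambda)}\alpha\le e^{-2}$, so $\alpha\le e^{-\lambda}\le e^{-k^2}$.

Finally, if $X$ is Poisson with mean $k^2$, the event in the theorem is $\{X=0\}$, and equality holds. ∎

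### Proof of Theorem 3

The case $k=0$ of the first assertion is trivial, so let $k>0$. Choose any feasible valuations for each instance, and let $\xi_i=(V_i-\mu_i)/\sigma_b$ and $Z_n=\sum_i\xi_i$. It suffices to show that every subsequence has a further subsequence along which $\limsup\mathsf P(Z_n<-k_n)\le e^{-k^2}$. We use the classical argument for infinitely divisible limits (Billingsley 1995, Section 28).

The probability measures $\kappa_n(dx)=\sum_ix^2\,\mathsf P(\xi_i\in dx)$ are supported on $[-\max_i\mu_i/\sigma_b,\infty)$. Along a further subsequence, they converge vaguely to a measure $\kappa$ on $[0,\infty)$ of mass at most one.

For real $t$, let $f_t(x)=(e^{\mathrm itx}-1-\mathrm itx)/x^2$, with $f_t(0)=-t^2/2$. This function is continuous, vanishes at infinity, and satisfies $|f_t|\le t^2/2$. Write $\mathsf Ee^{\mathrm it\xi_i}=1+z_i$. Then $\operatorname{Re}z_i\le0$, $|z_i|\le t^2\sigma_i^2/(2\sigma_b^2)$, and $\sum_iz_i=\int f_t\,d\kappa_n$. Since $\max_i\sigma_i/\sigma_b\to0$,

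$$\Big|\prod_i(1+z_i)-e^{\sum_iz_i}\Big|\le\sum_i|z_i|^2\to0.$$

By Lévy's continuity theorem, $Z_n$ converges in law to a variable $Z$ with characteristic function $\exp\int f_t\,d\kappa$. If $\kappa=0$, then $Z=0$ and we are done.

Otherwise, $\kappa$ is a weak limit of finitely supported measures on $(0,\infty)$ with the same mass. Write such a measure as $\sum_j\nu_jy_j^2\delta_{y_j}$. Substituting it for $\kappa$ gives the characteristic function of $X-\mathsf EX$, where $X$ is as in Theorem 2 and $\operatorname{Var}X\le1$. Thus $Z$ is a limit in law of such variables.

Theorem 2 and the portmanteau theorem give $\mathsf P(Z<-k')\le e^{-k'^2}$ for $0<k'<k$. Letting $k'\uparrow k$ and applying the portmanteau theorem again,

$$\limsup\mathsf P(Z_n<-k_n)\le\mathsf P(Z\le-k)\le e^{-k^2}.$$

Under Assumption (D), Lemma 1 gives the matching bound $D(p_n)\le1-e^{-k_n^2}$. ∎

### Proof of Theorem 4

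Let $G(k)=1-e^{-k^2}$ and $U(k)=G(k)/G'(k)=(e^{k^2}-1)/(2k)$. Its power series shows that $U$ increases from $0$ to $\infty$. In particular, $G$ is log-concave on $(0,\infty)$.

(a) The derivative of $(\tau_\infty-k)G(k)$ is $G'(k)[\tau_\infty-k-U(k)]$, so $\hat k$ is the unique maximizer. The bound on $\tau_\infty$ says exactly that $\hat k\le\sqrt2$. Lemma 1 gives $\Pi^*/\sigma_b\le\max_{k\ge0}(\tau-k)G(k)$, and this maximum is continuous in $\tau$. Theorem 3 gives the matching lower bound at the price $\mu_b-\hat k\sigma_b$.

(b) We have

$$k+U(k)-\frac{k^3+3k}{2}=\frac{e^{k^2}-1-k^2-k^4}{2k}.\tag{5}$$

The function $e^{-x}(1+x+x^2)$ starts at $1$, increases on $(0,1)$, and then decreases to $0$. It therefore crosses $1$ exactly once on $(0,\infty)$, at $x_0$, and $x_0<2$ because $7<e^2$. So (5) is negative for $k<k_0$ and positive for $k>k_0$. Both $k+U(k)$ and $(k^3+3k)/2$ are increasing and equal $\tau_0$ at $k_0$, which proves the claim.

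(c) Let $k=\lim k^*$ and $x=k^2\le2$. Put

$$w=\frac{\tau_\infty-k}{U(k)}=\frac{x(1+x)}{e^x-1}.$$

Log-concavity gives $G(k+t)\le G(k)e^{t/U(k)}$ for $t>-k$. Hence

$$(\tau_\infty-\hat k)G(\hat k)\le G(k)\max_t\,(\tau_\infty-k-t)e^{t/U(k)}=G(k)U(k)e^{w-1}.$$

By Theorem 3 and part (a), the limit in (c) exists and is at least $we^{1-w}$.

Since $6(e^x-1)-5x(1+x)\ge x(1-x)^2\ge0$, we have $w\le6/5$. Convexity of $(e^x-1)/x$ gives $(e^x-1)/x\le1+1.1x$ on $(0,2]$, so $w\ge10/11$. The function $we^{1-w}$ is unimodal and exceeds $0.98$ at both $10/11$ and $6/5$. ∎

### Proof of Theorem 1

The derivative of $(1-e^{-x})(1+1/x)$ is $[e^{-x}(1+x+x^2)-1]/x^2$. By the proof of Theorem 4(b), the maximum is attained at $x_0$. Thus $1-e^{-x}\le Rx/(1+x)$ for all $x\ge0$, and part (a) follows from Lemma 1.

Both sequences in part (b) are large-bundle sequences satisfying Assumption (D), with $\tau=\tau_0$. Since $k_0<\sqrt2$, Theorem 4 applies with $\hat k=k^*=k_0$. Therefore

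$$\frac{\Pi^*}{L}\to\frac{(\tau_0-k_0)(1-e^{-x_0})}{(\tau_0-k_0)\,x_0/(1+x_0)}=R.\qquad∎$$

### Proof of Proposition 1

Dance (2012, Theorem 1) proves the following. If independent variables in $[0,1]$ have a sum $T$ with mean $x$, then $\mathsf P(T\le1)\le\max(1+x,e)\,e^{-x}$. Since $e^x\ge ex$ and $e^x\ge x+x^2$ for $x>0$, this implies

$$\mathsf P(T\le1)\le1/x.\tag{6}$$

By Lemma 1, it suffices to show that $\mathsf P(\sum_iV_i\le p)\le Q(p)$. This event requires $V_i\le p$ for all $i$, so we may assume that $\pi_i=\mathsf P(V_i\le p)>0$. Define

$$\beta_i=\mathsf E[V_i\mid V_i\le p]\in[0,\mu_i],\qquad q_i(b)=\frac{\sigma_i^2}{\sigma_i^2+(\mu_i-b)^2}.$$

Bounding the covariance of $V_i$ and $\mathbf 1\{V_i\le p\}$ gives $\pi_i(\mu_i-\beta_i)\le\sigma_i\sqrt{\pi_i(1-\pi_i)}$. Equivalently, $\pi_i\le q_i(\beta_i)$.

Let $x=\sum_i\beta_i/p$. If $x\le1$, then $\beta\in B(p)$ and $\prod_i\pi_i\le Q(p)$, as required. Suppose $x>1$. On $[0,\mu_i]$,

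$$\frac{b\,q_i'(b)}{q_i(b)}=\frac{2b(\mu_i-b)}{\sigma_i^2+(\mu_i-b)^2}\le\frac{\mu_i^2}{2\sigma_i^2}.$$

These bounds sum to at most one. Integrating from $\beta_i/x$ to $\beta_i$ gives

$$\prod_iq_i(\beta_i)\le x\prod_iq_i(\beta_i/x)\le x\,Q(p).$$

Conditional on $V_i\le p$ for all $i$, the variables $V_i/p$ are independent, lie in $[0,1]$, and have total mean $x$. By (6), $\mathsf P(\sum_iV_i\le p)\le x^{-1}\prod_i\pi_i\le Q(p)$.

If $n\ge2$ and the moments are common, the hypothesis implies $\mu\le\sigma$. Then $\log q_i$ is increasing and concave on $[0,\mu]$. For $p=\mu_b-k\sigma_b\in(0,\mu_b]$, the choice $b_i=p/n$ is therefore optimal, and $Q(p)=(1+k^2/n)^{-n}$. ∎
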